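# A Three-Halves Law for Classification with Smooth Label Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Label Distribution Learning (LDL) is often used for classification. Methods such as the Label Distribution Learning Machine combine a classifier with a regression fit in the hope of beating both, and we determine how much such a combination can gain. Suppose that the label distribution is β-Hölder on $[0,1]^q$ and is observed exactly. We compare the expected error probability with that of the best member of a fixed finite or linear class, which may be misspecified. The minimax excess error has exponent $\min\{1,\ 1/2+3\beta/(2q)\}$. For $\beta\le1$, it is attained with no knowledge of the input distribution. For $\beta>1$, it is attained if the input distribution is known up to a constant factor or if unlabeled data are available. When $q>2\beta$, this is faster than the rate at which the error of even one classifier can be estimated. Under the conditions used for $\beta>1$, we also find the rate for label distributions obtained from $k$ raters. Finally, for exact Lipschitz label distributions and a fixed number of labels, we characterize the minimax error of each finite class on each separable metric space, up to class-dependent constants and an additive $1/n$.

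## 1. Introduction

In Label Distribution Learning (LDL) (Geng, 2016), the annotation of an instance is a vector of description degrees, one per label. Many applications ultimately need a single label. A good fit to the whole vector need not select a good label, which is known as the **objective mismatch**.

Wang & Geng (2021) addressed the mismatch with the Label Distribution Learning Machine (LDLM), which combines a classification loss with a regression loss. They observed that regression certifies a prediction whenever its error is below the gap between description degrees. Their finite-sample bounds, however, take the smaller of two bounds of order $n^{-1/2}$, an order that single labels already give. It remained unknown whether the combination can improve the rate, and by how much.

We answer this question for smooth label distributions. Let $\mathcal H$ be a class of classifiers that need not contain the Bayes classifier, and let the label distribution be β-Hölder in $q$ dimensions. There are three natural benchmarks:

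- Selecting a member of $\mathcal H$ gives excess error $n^{-1/2}$.
- Fitting the label distribution gives $n^{-\beta/q}$.
- Using the fit to reduce the variance of the selection suggests the product $n^{-1/2-\beta/q}$.

The product looks final, because it is the optimal accuracy for estimating the error of one fixed classifier (Bakhvalov, 1959). Nevertheless, under the conditions listed below, the optimal rate for $q\ge3\beta$ is

$$n^{-\frac12-\frac{3\beta}{2q}} .$$

The regression factor is what one would expect from $n^{3/2}$ examples, so we call this the **three-halves law**.

To see why, divide the input space into $N$ cells. At this scale the label distribution fluctuates by $a=N^{-\beta/q}$, which causes a selection error of $a/\sqrt n$ between two nearly tied classifiers. A fraction $n/N$ of the test instances share a cell with a training instance. There we can choose the better of the two predictions and gain $an/N$. The gain covers the selection error as long as $N\le n^{3/2}$.

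We turn this intuition into the **P**air **A**rbitration **M**achine (PAM), which selects two classifiers and uses local regression to settle their disagreements. Our contributions are as follows.

1. We prove the three-halves law with matching lower bounds (Theorems 3 and 4). For $\beta\le1$ and exact label distributions, the input distribution is arbitrary. For larger β, or for $k$ raters, the law holds up to logarithms, given unlabeled data or an input distribution known up to a constant factor. Raters add a term $(kn)^{-1/2}$.
2. For exact Lipschitz label distributions, we define a packing number that determines the minimax error of each finite class, up to constants depending on the numbers of classifiers and labels and an additive $1/n$ (Theorem 2).
3. For exact label distributions with $\beta\le1$ and $q>\beta$, we show that one predictor attains the optimal exponents for both LDL and classification (Theorem 6).

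Section 2 discusses related work, and Section 3 presents PAM. Section 4 gives the analysis, Section 5 compares PAM with baselines, and Section 6 concludes. All proofs are in the appendices.

## 2. Related Work

Two lines of research are relevant: learning from real-valued supervision, and fast rates under misspecification.

Wang & Geng (2019) bounded the excess error over the Bayes classifier by the $L_1$ loss of LDL. Wang & Geng (2021) introduced the label distribution margin and the certificate mentioned above. Menon et al. (2021) showed that class probabilities reduce the variance of empirical risks. For rates of noiseless regression, see Kohler & Krzyżak (2013). Leluc et al. (2023) attained Bakhvalov's integration rate for $\beta\le1$ with nearest-neighbor control variates. The analogous device in learning is to use predicted losses as hints (Rakhlin & Sridharan, 2013). These variance-reduction arguments lead to the product rate.

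Kääriäinen (2005) and Ben-David & Urner (2014) showed that deterministic labels alone do not improve on $n^{-1/2}$. Ben-David & Urner also showed that fast rates hold when any two classifiers disagree on at most $K$ points. Ben-David et al. (2026) used memorization to show that the dependence on $K$ is $K^{1/3}$, up to logarithms. The single-scale balance in Section 1 is the counterpart of their cube root, and our lower bounds adapt the random-labeling method of this line of work. Their upper bounds require finite $K$, whereas $K=\infty$ already for two constant classifiers on a cube.

Bousquet & Zhivotovskiy (2021) obtained fast rates by abstaining where two good classifiers disagree. They then replaced abstentions by majority votes at repeated points. Neu & Zhivotovskiy (2020) gave an online analogue of the abstention result. Our pair selection adapts this idea and the star algorithm of Audibert (2007), and its analysis uses offset symmetrization (Liang et al., 2015). What is new here is arbitration across all scales of a smooth label distribution, including $\beta>1$, and the resulting minimax rates.

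## 3. The PAM Approach

We first fix the notation, then present the machine, and finally describe its arbiters.

### 3.1. Notations

The labels are $1,\dots,m$, with $m\ge2$. An instance $x\sim P$ has label distribution $D_x=(d_x^1,\dots,d_x^m)$, regarded as the conditional law of its label. The error probability of a classifier $h$ is

$$R(h)=1-\mathbb E\,d_x^{h(x)} .$$

The learner receives $2n$ independent examples $(x,\tilde D)$, where $n\ge2$. With **exact** label distributions, $\tilde D=D_x$. With **$k$ raters**, $\tilde D$ is the frequency vector of $k$ independent labels drawn from $D_x$. We write $k=\infty$ for the exact case.

For a given family of pairs $(P,D)$, the minimax excess error is

$$\mathcal E_n=\inf_{\text{learners}}\ \sup_{P,D}\Big\{\mathbb E R(\hat h)-\inf_{h\in\mathcal H}R(h)\Big\}.$$

Learners may be randomized, and $\hat h$ need not belong to $\mathcal H$. We make the usual measurability assumptions.

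Let $v\ge1$ be such that $\mathcal H$ produces at most $e^v$ labelings of any $2n$ instances. For a finite class, we can take $v=\max\{1,\log|\mathcal H|\}$. For linear classifiers with intercepts on $\mathbb R^q$, counting sign patterns gives $v=O(qm\log(mn))$.

### 3.2. Pair Arbitration Machine

The label distribution margin compares the two highest description degrees. We instead compare the degrees of the labels chosen by two classifiers.

**Definition 1.** *The **pair margin** of $h,h'$ is $g_{h,h'}(x)=d_x^{h(x)}-d_x^{h'(x)}$. The observed pair margin $\tilde g_{h,h'}$ is defined in the same way from $\tilde D$.*

**Definition 2.** *An **arbiter** maps a pair $h,h'\in\mathcal H$ and $n$ examples to a function $u:\mathcal X\to[-1,1]$. It has **slack** Γ at rate η if, for every pair and every admissible $(P,D)$,*

$$\mathbb E\big[u(x)\,g_{h,h'}(x)\big]\ \ge\ \eta\,\mathbb E\,\tilde g_{h,h'}^{\,2}-\Gamma . \tag{1}$$

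*The expectation on the left is over the examples and an independent $x\sim P$.*

**Algorithm 1** (PAM). Let $P_n$ denote the average over the first $n$ examples.

1. Choose $h_1\in\mathcal H$ maximizing $P_n\,\tilde d^{\,h(x)}$.
2. Choose $h_2\in\mathcal H$ maximizing $P_n\big[\tilde g_{h,h_1}+\frac\eta2\tilde g_{h,h_1}^2\big]$.
3. Run the arbiter on $(h_1,h_2)$ and the other $n$ examples to obtain $u$.
4. Draw τ uniformly from $[-1,1]$. Predict $h_1(x)$ if $u(x)\ge\tau$, and $h_2(x)$ otherwise.

Step 2 looks for a classifier that is accurate but differs from $h_1$, so that the arbiter has something to gain. Steps 1 and 2 are ordinary cost-sensitive classification problems.

**Theorem 1.** *If the arbiter has slack Γ at a rate $0<\eta\le1$, then PAM satisfies*

$$\mathbb E R(\hat h)-\inf_{h\in\mathcal H}R(h)\le\frac{\Gamma}{2}+\frac{50\,v}{\eta n}.$$

The theorem reduces classification to the design of an arbiter. For example, with exact label distributions and $\eta\le1/2$, an estimate $\hat g\in[-1,1]$ gives the arbiter $u=2\eta\hat g$, whose slack is at most $\eta\,\mathbb E(\hat g-g)^2$. This recovers the product rate. To do better, an arbiter must use scales at which most of the input space contains no example.

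### 3.3. Arbiters

Suppose that $(\mathcal X,\rho)$ is a metric space and that the label distribution is exact and **Lipschitz**, meaning

$$\|D_x-D_{x'}\|_1\le\rho(x,x'). \tag{2}$$

The **neighbor arbiter** finds the example $x'$ nearest to $x$ and computes $\Delta=d_{x'}^{h(x)}-d_{x'}^{h'(x)}$. It returns

$$u(x)=\operatorname{sign}(\Delta)\,\mathbb I\big(|\Delta|>\rho(x,x')\big).$$

This is a pairwise form of the certificate of Wang & Geng (2021). By (2), a nonzero answer is always correct.

When $\beta>1$, a single example no longer certifies a large enough neighborhood, because the unknown gradient may be large. We then use the **cluster arbiter** of Appendix C. Each example votes on a cluster whose scale grows with its observed pair margin and whose shape is determined by local polynomial features. Some votes are wrong, but we show that the correct ones outweigh them.

## 4. Theoretical Analysis

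### 4.1. Lipschitz Label Distributions

**Definition 3.** *A **margin packing** of $\mathcal H$ consists of finitely many points $x_i$ and radii $r_i\in(0,1]$ such that*

- *$\rho(x_i,x_{i'})\ge r_i+r_{i'}$ whenever $i\ne i'$, and*
- *there are $h,h'\in\mathcal H$ and labels $j\ne l$ with $h(x_i)=j$ and $h'(x_i)=l$ for all $i$.*

*The **cubic packing number** $\Psi_n$ is the supremum of $\|r\|_3$ over margin packings with $\|r\|_1\le n\|r\|_3$.*

If $|\mathcal H|\ge2$, then $1\le\Psi_n\le\sqrt n$. The lower bound comes from a single point, and the upper bound from $\|r\|_3^3\le\|r\|_1$.

**Theorem 2.** *Let $(\mathcal X,\rho)$ be separable and $|\mathcal H|\ge2$. Let $P$ be arbitrary, and let the label distribution be exact and satisfy (2). There are universal constants $c,C>0$ such that*

$$\mathcal E_n\le C\,\frac{v+(mv)^{2/3}\,\Psi_n}{n},\qquad\text{and}\qquad \mathcal E_n\ge c\,\frac{\Psi_n}{n}\quad\text{if }\Psi_n>1 .$$

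Thus $\mathcal E_n+1/n\asymp\Psi_n/n$ for every finite class, with constants depending only on $|\mathcal H|$ and $m$. If all distances equal 2, condition (2) is vacuous. For $m=2$ we then have $\Psi_n\asymp\min\{K^{1/3},\sqrt n\}$, in agreement with Ben-David et al. (2026).

**Corollary 1.** *In the setting of Theorem 2, suppose that every $t$-separated set has at most $K_0t^{-p}$ points, for all $0<t\le1$. If $p<3$, then $\mathcal E_n\le Cv/n$. If $p>3$, then*

$$\mathcal E_n\le C\left[\frac vn+\sqrt{\frac vn}\left(\frac{\sqrt v}{n^{3/2}}\right)^{1/p}\right].$$

*The constant $C$ depends only on $K_0$ and $p$.*

Here the number of labels enters only through $v$.

### 4.2. Hölder Label Distributions

From now on, $\mathcal X=[0,1]^q$ and the label distribution is **β-Hölder**. This means that every partial derivative of order $\ell=\lceil\beta\rceil-1$ satisfies

$$\|\partial^\alpha D_x-\partial^\alpha D_{x'}\|_1\le\|x-x'\|_2^{\beta-\ell}.$$

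Put

$$p=\frac q\beta,\qquad \gamma=\min\Big\{1,\ \frac12+\frac{3}{2p}\Big\}.$$

The constants $c,C>0$ may now depend on $q,\beta,m$ and the number $B$ below.

**Theorem 3.** *The following bounds hold for every class $\mathcal H$.*

*(a) If $\beta\le1$, the label distributions are exact, and $P$ is arbitrary, then $\mathcal E_n\le Cv\,n^{-\gamma}$.*

*(b) Let $\beta>0$ and $1\le k\le\infty$. If the learner knows a probability measure $P_0$ with $B^{-1}P_0\le P\le BP_0$, then*

$$\mathcal E_n\le C\,(v+\log^C n)\left[(kn)^{-1/2}+n^{-\gamma}\right].$$

*(c) The bound in (b) also holds for arbitrary unknown $P$ if the learner has $n^3$ additional unlabeled instances.*

Part (b) covers the standard assumption of an unknown density bounded above and below. No part needs a margin condition or a well-specified class.

**Theorem 4.** *Suppose that $\mathcal H$ contains two distinct constant classifiers. For every $\beta>0$ and $1\le k\le\infty$, even when $P$ is known to be uniform,*

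$$\mathcal E_n\ge c\left[(kn)^{-1/2}+n^{-\frac12-\frac3{2p}}\right].$$

*There is also a known two-point distribution $P$ for which $\mathcal E_n\ge c/n$. Moreover, for each integer $1\le s\le n$, some class of size $2^s$ has $\mathcal E_n\ge c\sqrt{s/n}\,(\sqrt s/n^{3/2})^{1/p}$ under the uniform distribution.*

Theorem 4 applies in particular to linear classifiers with intercepts. It shows that the exponent γ is optimal: for $p\ge3$ already under the uniform distribution, and for $p<3$ in the worst case over $P$. Its last statement shows that the second term of Corollary 1 has the right dependence on $v$.

The two theorems also determine the value of additional raters. For $p\ge3$, up to logarithms, raters keep improving classification until $k\approx n^{3\beta/q}$, and further raters do not change the rate.

For $\beta>1$ with no information about $P$, we prove a weaker exponent.

**Theorem 5.** *Let $p>2$ and $1\le k\le\infty$. For arbitrary unknown $P$ and without unlabeled data,*

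$$\mathcal E_n\le Cv\left[(kn)^{-1/2}+n^{-2/3}+n^{-\frac12-\frac{3}{2(p+1)}}\right].$$

For exact label distributions and $p>6$, this still beats the product rate.

### 4.3. One Predictor for Both Objectives

**Theorem 6.** *Let $\beta\le1$ and $p>1$, with exact label distributions and arbitrary $P$. There is a learner whose output $\hat D$ satisfies $\mathbb E\|\hat D_x-D_x\|_1\le Cn^{-1/p}$, and whose predicted label $\arg\max_j\hat d_x^j$ has excess error at most $Cv\,n^{-\gamma}$. No learner has worst-case $L_1$ loss below $cn^{-1/p}$.*

In this setting the two objectives have different optimal exponents, and neither has to be sacrificed for the other.

## 5. Comparison with Baselines

The next theorem shows that each ingredient of PAM is needed.

**Theorem 7.** *Let $\beta>0$, with exact label distributions.*

*(a) Let $\mathcal H$ consist of two constant classifiers. Every learner that outputs a member of $\mathcal H$ has excess error at least $cn^{-1/2}$ for some $D$ and some $P$ with density in $[1/2,3/2]$.*

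*(b) For the same class, every learner that sees only the highest label of each example has worst-case excess error at least $cn^{-1/p}$ under the uniform distribution.*

*(c) For every learner that is not given $\mathcal H$, some class of size two forces worst-case excess error at least $cn^{-1/p}$ under the uniform distribution.*

Table 1 collects these bounds.

*Table 1. Worst-case excess error over classes of size two, up to constants, for $\beta\le1$ and $p\ge3$.*

| Learner | Excess error | $q=6,\ \beta=1$ |
|---|---|---|
| Uses one sampled label per instance | at least $n^{-1/2}$ | $n^{-1/2}$ |
| Uses only the highest label | at least $n^{-1/p}$ | $n^{-1/6}$ |
| Fits the label distribution and ignores $\mathcal H$ | at least $n^{-1/p}$ | $n^{-1/6}$ |
| Outputs a member of $\mathcal H$ | at least $n^{-1/2}$ | $n^{-1/2}$ |
| **PAM (optimal)** | $n^{-1/2-3/(2p)}$ | $n^{-3/4}$ |

## 6. Conclusion

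For smooth label distributions with $q>\beta$, combining classification and regression is polynomially better than using either alone. Under the conditions of Theorem 3, the best possible gain is given by the three-halves law.

The results have limitations. The bounds hold in expectation, and η is tuned using the smoothness. PAM needs two exact optimizations over $\mathcal H$, which may be computationally hard. Finally, for $\beta>1$ with arbitrary $P$ and no unlabeled data, Theorems 4 and 5 leave a gap, and we have not determined the exact exponent in that case.

## A. Proof of Theorem 1

Let $G$ range over the observed pair margins, and write $PG$ for the expectation on a fresh example. Define

$$\xi_1=\sup_G\Big[PG-P_nG-\tfrac\eta4P_nG^2\Big],\qquad \xi_2=\sup_G\Big[P_nG+\tfrac\eta2P_nG^2-PG-\eta PG^2\Big].$$

**Deviation bounds.** Let $z_i$ be the first $n$ examples and $z_i'$ independent copies. By Jensen's inequality,

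$$\mathbb E\xi_r\le\mathbb E\sup_G\frac1n\sum_i\phi_r\big(G(z_i),G(z_i')\big),$$

where $\phi_1(a,b)=b-a-\frac\eta4a^2$ and $\phi_2(a,b)=a-b+\frac\eta2a^2-\eta b^2$.

Write $\phi_r=S_r+A_r$, with $S_r$ symmetric and $A_r$ antisymmetric. For $|a|,|b|\le1$ and $\eta\le1$,

$$S_1=-\tfrac\eta8(a^2+b^2),\quad |A_1|\le\tfrac54|a-b|,\qquad S_2=-\tfrac\eta4(a^2+b^2),\quad |A_2|\le\tfrac52|a-b|.$$

Take $s_1=2\eta/25$ and $s_2=\eta/25$. Since $\cosh y\le e^{y^2/2}$ and $(a-b)^2\le2(a^2+b^2)$, we have $e^{s_rS_r}\cosh(s_rA_r)\le1$.

Swap each $z_i$ with $z_i'$ independently with probability $1/2$, which preserves the joint law. Given the $2n$ examples, $G$ has at most $e^{2v}$ restrictions to them. For each restriction, $\exp(s_r\sum_i\phi_r)$ has mean at most 1 over the swaps. Hence $\mathbb E\xi_r\le2v/(s_rn)$, that is,

$$\mathbb E\xi_1\le\frac{25v}{\eta n},\qquad\mathbb E\xi_2\le\frac{50v}{\eta n}.$$

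**The selected pair.** Write $G_h=\tilde g_{h,h_1}$, so that $PG_h=R(h_1)-R(h)$. Fix $h\in\mathcal H$. Step 1 gives $P_nG_h\le0$. Together with Step 2, this yields

$$\begin{aligned}2PG_h&\le2P_nG_h+\tfrac\eta2P_nG_h^2+2\xi_1\\&\le P_n\big[G_{h_2}+\tfrac\eta2G_{h_2}^2\big]+2\xi_1\\&\le PG_{h_2}+\eta PG_{h_2}^2+2\xi_1+\xi_2.\end{aligned}$$

Condition on the first $n$ examples. Step 4 and (1) give

$$2\,\mathbb ER(\hat h)\le R(h_1)+R(h_2)-\eta PG_{h_2}^2+\Gamma .$$

Therefore

$$2\big(\mathbb ER(\hat h)-R(h)\big)\le2PG_h-PG_{h_2}-\eta PG_{h_2}^2+\Gamma\le\Gamma+2\xi_1+\xi_2 .$$

Taking expectations proves the theorem. ∎

## B. Upper Bounds for Lipschitz Label Distributions

**Upper bound in Theorem 2.** Use the neighbor arbiter with $\eta\le1/4$. Fix a pair $h,h'$ and write $g=g_{h,h'}$.

For each level $t=1,\frac12,\frac14,\dots$, choose a maximal subset of $\{t/2<|g|\le t\}$ with pairwise distances at least $t/8$. It is countable by separability, and we call its points centers. Assign each point of the level set to a center within distance $t/8$. This partitions $\{g\ne0\}$ into cells $A$, each with a level $t_A$, a mass $\mu_A=P(A)$, and diameter at most $t_A/4$.

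We always have $ug\ge0$. If $x\in A$ and $A$ contains an example, then $\rho(x,x')<|g(x)|/2$. In that case $|\Delta|>\rho(x,x')$, so $u(x)g(x)=|g(x)|$. We use the elementary inequality

$$1-(1-\mu)^n\ge\tfrac12\min\{1,n\mu\}. \tag{3}$$

It shows that the cell $A$ contributes at most $\mu_A\big[\eta t_A^2-\frac{t_A}4\min\{1,n\mu_A\}\big]$ to $\eta\mathbb Eg^2-\mathbb E[ug]$. This is nonpositive unless $\mu_A<4\eta t_A/n$. Thus

$$\eta\,\mathbb Eg^2-\mathbb E[ug]\le\sum_A\eta t_A^2\min\{\mu_A,\ 4\eta t_A/n\}. \tag{4}$$

It suffices to bound an arbitrary finite part of this sum. Give each center the radius $r=t_A/16$. Group the centers by the value of $(h,h')$ and the parity of $\log_2t_A$, which gives at most $2m^2$ groups.

Each group is a margin packing. Centers of the same level $t$ are at least $t/8$ apart. At levels $t$ and $t'\le t/4$, the values of $|g|$ differ by more than $t/4$. Since the two centers have the same label pair, (2) shows that they are more than $t/4$ apart.

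Sort each group by decreasing radius. Let its head $I$ be the shortest prefix with $\|r_I\|_3>\Psi_n$, or the whole group if there is no such prefix. Then $\|r_I\|_3^3\le\Psi_n^3+1\le2\Psi_n^3$.

If the head is not the whole group, the definition of $\Psi_n$ forces $\|r_I\|_1>n\|r_I\|_3$. Every later radius $r$ then satisfies

$$r^2\le\frac{\|r_I\|_3^3}{\|r_I\|_1}\le\frac{2\Psi_n^2}{n}.$$

In (4), use the second term of the minimum for the heads and the first term for all other cells. Since the masses sum to at most 1, the slack satisfies

$$\Gamma\le C\,\frac{m^2\eta^2\Psi_n^3+\eta\Psi_n^2}{n}.$$

Apply Theorem 1 with $\eta=\min\{1/4,\ v^{1/3}/(m^{2/3}\Psi_n)\}$. ∎

**Proof of Corollary 1.** There are at most $K_0(8/t)^p$ cells of level $t$. For every $a\ge0$, (4) therefore gives

$$\Gamma\le\eta a^2+\frac{C\eta^2}{n}\sum_{t>a}t^{3-p}.$$

If $p<3$, take $a=0$ and $\eta=1/4$. If $p>3$, the sum is at most $Ca^{3-p}$. Take $a=(\sqrt v/n^{3/2})^{1/p}$ and $\eta=\min\{1/4,\sqrt{v/n}/a\}$. Then $\Gamma\le Ca\sqrt{v/n}$ and $v/(\eta n)\le4v/n+a\sqrt{v/n}$. In both cases Theorem 1 finishes the proof. ∎

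**Proof of Theorem 3(a).** Use the metric $\rho=\|x-x'\|_2^\beta$. For $p\ne3$, apply Corollary 1. For $p=3$, the open Euclidean balls of radii $r_i^{1/\beta}$ around the points of a margin packing are disjoint and lie in $[-1,2]^q$. Comparing volumes gives $\sum_ir_i^3\le C$, and Theorem 2 applies. ∎

## C. Upper Bounds for General Smoothness

Fix a pair $h,h'$, and write $g$ and $\tilde g$ for its true and observed margins. Given $x$, the variable $\tilde g$ has mean $g(x)$ and variance at most $1/k$.

Below, a polynomial has degree at most ℓ, and κ is the dimension of this space. By Taylor's theorem, on a cube of side $w$ each difference $d^j-d^l$ is within $Cw^\beta$ of a polynomial.

**Proof of Theorem 3(b).** Put $L=\lceil\log_2n\rceil+1$ and $\varepsilon=1/(6B^2L)$, and let $\eta\le1/(128B^2)$. The levels are $t=2^{-i}$ for $0\le i<L$.

*Step 1: clusters.* For each level $t$, partition $\mathcal X$ into subcubes and refine them by the value of $(h,h')$. We obtain at most $Ct^{-p}$ cells, on each of which $g$ is within $t/48$ of a polynomial $f$.

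We decompose each cell by repeatedly removing outliers, in the spirit of Dunagan & Vempala (2004). Sets of $P_0$-measure zero are ignored. Let $S_0$ be the cell. Given $S_i$, let $\varphi$ be the vector of an orthonormal basis of the polynomials in $L_2(P_0(\cdot\mid S_i))$, and set

$$S_{i+1}=\{x\in S_i:\|\varphi(x)\|_2^2>2\kappa\}.$$

Markov's inequality gives $P_0(S_{i+1})\le P_0(S_i)/2$. Split $S_i\setminus S_{i+1}$ into at most $C\varepsilon^{-\kappa}$ clusters whose images under φ have diameter at most ε. Stop after $2L$ rounds.

This construction uses only $P_0,h,h'$. At level $t$ it produces at most $CL^{\kappa+1}t^{-p}$ clusters and leaves $P_0$-mass at most $n^{-2}$ unclustered.

For $z$ in a cluster cut from $S_i$, let $M_t(z)^2=\mathbb E_{P_0}[g^2\mid S_i]$, and put $M_t=0$ elsewhere. The coefficient vector of $f$ in the basis φ has norm at most $M_t(z)+t/48$. Hence, for $x,z$ in the same cluster,

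$$|g(x)-g(z)|\le\varepsilon M_t(z)+t/16 . \tag{5}$$

Each point belongs to at most $2L$ of the sets from which clusters are cut, so $\int M_t^2\,dP_0\le2L\int g^2\,dP_0$. Changing measure and summing over the levels gives

$$\sum_t\mathbb EM_t^2\le2B^2L^2\,\mathbb Eg^2 . \tag{6}$$

*Step 2: the arbiter.* Call a cluster $A$ of level $t$ heavy if $P_0(A)\ge24BL\eta t/n$. An example at $z$ is *used* if $t/2<|\tilde g|\le t$ for some level $t$ and $z$ lies in a heavy cluster $A$ of that level. A used example casts the vote

$$x\mapsto\frac{8B\eta}{n}\cdot\frac{\tilde g\,\mathbb I(x\in A)}{P_0(A)} .$$

Let $U$ be the sum of the votes, and let $u$ be $U$ clipped to $[-1,1]$.

*Step 3: the gain.* Consider a used example, and put $\zeta=\tilde g-g(z)$. We have

$$\tilde g\,g(z)\ge\tfrac12\tilde g^2-\tfrac12\zeta^2,\qquad |\tilde g|\,t/16\le\tfrac18\tilde g^2,\qquad |\tilde g|\,\varepsilon M_t\le\tfrac18\tilde g^2+2\varepsilon^2M_t^2 .$$

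Combining these with (5) gives

$$\tilde g\;\mathbb E[g(x)\mid x\in A]\ge\tfrac14\tilde g^2-\tfrac12\zeta^2-2\varepsilon^2M_t(z)^2 .$$

Since $B^{-1}\le P(A)/P_0(A)\le B$, summing over the examples and using (6) yields

$$\mathbb E[Ug]\ge2\eta\,\mathbb E[\tilde g^2;\text{used}]-\frac{4B^2\eta}{k}-32B^4L^2\varepsilon^2\eta\,\mathbb Eg^2 .$$

By the choice of ε, the last term is at most $\eta\mathbb E\tilde g^2$ in absolute value. Therefore

$$\mathbb E[Ug]\ge\eta\,\mathbb E\tilde g^2-2\eta\,\mathbb E[\tilde g^2;\text{unused}]-\frac{4B^2\eta}{k}. \tag{7}$$

*Step 4: unused examples.* An unused example has $|\tilde g|\le1/n$, or is unclustered at its level, or lies in a cluster that is not heavy. Thus

$$\mathbb E[\tilde g^2;\text{unused}]\le Cn^{-2}+CL^{\kappa+2}\sum_tt^2\min\{1,\eta t^{1-p}/n\}.$$

Let $\bar p=\max\{p,3\}$ and $a=(\eta/n)^{1/(\bar p-1)}$. Every summand is at most $a^2$. This is clear for $t\le a$. For $t>a$, the summand is at most $t^{3-\bar p}a^{\bar p-1}\le a^2$.

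*Step 5: clipping.* Fix $x$, and let $Z$ be the sum of the absolute votes at $x$. Its terms are independent and lie in $[0,b]$, where $b=1/(3L)$. Also,

$$\mathbb EZ\le8B^2\eta\sum_tt\le1/8 .$$

Consequently $\mathbb Ee^{Z/b}\le e^{(e-1)\mathbb EZ/b}\le e^{1/(4b)}$, and

$$\mathbb E|U(x)-u(x)|\le\mathbb E(Z-1)_+\le b\,\mathbb Ee^{(Z-1)/b}\le e^{-9L/4}\le n^{-2}.$$

*Step 6: tuning.* By (7) and Steps 4 and 5, the slack satisfies

$$\Gamma\le C\big(\eta/k+L^{\kappa+3}\eta a^2+n^{-2}\big).$$

Take $\eta=\min\{\sqrt{k/n},\,n^{\gamma-1}\}/(128B^2)$. Since $\gamma=\frac12+\frac3{2\bar p}$, we have $a\le n^{-3/(2\bar p)}$ and $\eta a^2\le n^{-\gamma}$. Moreover, $\eta/k\le(kn)^{-1/2}$ and $1/(\eta n)\le C[(kn)^{-1/2}+n^{-\gamma}]$. Apply Theorem 1. ∎

**Proof of Theorem 3(c).** To classify $x$, pool it with the $2n$ training instances and the $n^3$ unlabeled instances. Run the learner of part (b) with $B=1$ and with $P_0$ equal to the empirical measure of the pool.

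This experiment can be generated by first drawing the pool and then choosing $2n+1$ distinct indices uniformly for the training and test instances. Choosing the indices independently instead changes the expected loss by at most $(2n+1)^2/n^3\le9/n$.

With independent indices, part (b) applies conditionally on the pool, with $P=P_0$. Finally, the expected smallest error of $\mathcal H$ under $P_0$ is at most $\inf_{\mathcal H}R$. ∎

**Proof of Theorem 5.** For $i=0,\dots,I$, put $t_i=2^{-i\beta}$. Refine the dyadic cubes of side $2^{-i}$ by the value of $(h,h')$, obtaining $N_i\le m^2t_i^{-p}$ cells. Let $\pi_i$ be the cellwise Taylor approximation of $g$, so that $|g-\pi_i|\le Ct_i$. Put $\pi_{-1}=0$.

On a cell $Q$ of scale $i$, the difference $\pi_i-\pi_{i-1}$ is a polynomial bounded by $Ct_i$ on the whole dyadic cube. Let $\psi_Q$ be the vector of monomials in the rescaled coordinates of that cube, multiplied by a constant so that $\|\psi_Q\|_2\le1$. Then $\pi_i-\pi_{i-1}=\theta_Q\cdot\psi_Q$ with $\|\theta_Q\|_2\le Ct_i$.

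Put $b_Q=\mathbb E[g\,\psi_Q\,\mathbb I_Q]$. We expand $\mathbb Eg^2=\mathbb E[g(g-\pi_I)]+\sum_i\sum_Q\theta_Q\cdot b_Q$ and bound the first term by $\frac12\mathbb Eg^2+Ct_I^2$. This gives

$$\mathbb Eg^2\le Ct_I^2+C\sum_it_i\sum_{Q\text{ of scale }i}\|b_Q\|_2 . \tag{8}$$

For $x$ in a cell $Q$ of scale $i$, let $u_i(x)=\tilde g\,\psi_Q(z)\cdot\psi_Q(x)$, where $(z,\tilde g)$ is the first example in $Q$. Put $u_i(x)=0$ if there is none. By (3) and the Cauchy–Schwarz inequality,

$$\mathbb E[u_ig]=\sum_Q\frac{1-(1-P(Q))^n}{P(Q)}\|b_Q\|_2^2\ge\sum_Q\frac{\|b_Q\|_2^2}{2(P(Q)+1/n)}\ge\frac{\big(\sum_Q\|b_Q\|_2\big)^2}{2(1+N_i/n)} .$$

Set $w_i=t_i\sqrt{1+N_i/n}$, $W=\sum_iw_i$ and $u=\sum_iw_iu_i/W$. Then $|u|\le1$. By (8) and Jensen's inequality,

$$\mathbb Eg^2\le Ct_I^2+CW\sqrt{\mathbb E[ug]} .$$

Since $p>2$, we have $W^2\le C(1+t_I^{2-p}/n)$. Using $\mathbb E\tilde g^2\le\mathbb Eg^2+1/k$, the slack therefore satisfies

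$$\Gamma\le\eta/k+C\eta t_I^2+C\eta^2\big(1+t_I^{2-p}/n\big).$$

Choose $I$ with $t_I\asymp n^{-3/(2p+2)}$, take $\eta=\min\{\sqrt{k/n},\ n^{-1/3},\ 1/(t_I\sqrt n)\}$, and apply Theorem 1. ∎

## D. Lower Bounds

Fix labels $j\ne l$. A function $g:\mathcal X\to[-1,1]$ defines the label distribution with $d^j=(1+g)/2$ and $d^l=(1-g)/2$. For a classifier $\hat h$, put $u=\mathbb I(\hat h=j)-\mathbb I(\hat h=l)$. Then

$$R(\hat h)\ge\tfrac12-\tfrac12\mathbb E[ug], \tag{9}$$

with equality if $\hat h\in\{j,l\}$ almost surely.

For $0\le\theta\le1/2$, the Kullback–Leibler (KL) divergence between random signs with means θ and $-\theta$ is $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$. By Pinsker's inequality, a KL divergence of at most $1/2$ implies a total variation distance of at most $1/2$.

**Lemma 1.** *Let $P$ be known and the label distributions exact. Let $A_1,\dots,A_N$ be disjoint sets grouped into blocks, and let $\psi_i\ge0$ vanish outside $A_i$. Put $\lambda_i=2nP(A_i)$. Assume the following.*

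1. *For every $y\in\{\pm1\}^N$, some admissible $g$ equals $\sum_iy_i\psi_i$ almost surely.*
2. *Every assignment of $j$ or $l$ to the blocks is realized by a member of $\mathcal H$ that takes values in $\{j,l\}$ almost surely.*
3. *Within each block, $\|\lambda\|_3\le1/8$.*

*Then $\mathcal E_n\ge\frac12\sum_i\lambda_i\,\mathbb E\psi_i$.*

*Proof.* Draw an independent uniform sign σ for each block. Given these signs, draw the $y_i$ independently with means $\sigma\theta_i$, where σ is the sign of the block of $i$ and $\theta_i=4\lambda_i\le1/2$. The member of $\mathcal H$ that follows the block signs has expected error $\frac12-\frac12\sum_i\theta_i\mathbb E\psi_i$.

The data are determined by the training instances and by the $y_i$ of the sets that contain one. The set $A_i$ contains a training instance with probability at most $\lambda_i$. Hence the laws of the data under the two values of one block sign have KL divergence at most $\sum3\lambda_i\theta_i^2\le48/512$, where the sum is over that block. Their total variation distance is thus at most $1/2$.

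Fix $x\in A_i$, and let $F$ be the event that $A_i$ contains no training instance. On $F$, the sign $y_i$ is independent of the data given σ. Therefore

$$\mathbb E[y_iu(x)]\le\lambda_i+\theta_i\,\mathbb E[\sigma u(x)\mathbb I_F]\le\lambda_i+\theta_i/2=3\lambda_i .$$

By (9), the average excess error is at least $\frac12\sum_i(4\lambda_i-3\lambda_i)\mathbb E\psi_i$. ∎

**Lower bound in Theorem 2.** Take a margin packing with $\|r\|_3>1$ and $\|r\|_1\le n\|r\|_3$. It has at least two points. Set aside a point $x_0$ of smallest radius, and let $r'$ list the other radii. Then $\|r'\|_3\ge2^{-1/3}\|r\|_3$.

Use one block, with $A_i=\{x_i\}$, $\psi_i(x_i)=r_i$ and $\lambda_i=r_i/(8\|r'\|_3)$ for $i\ne0$. These points have total mass $\|r'\|_1/(16n\|r'\|_3)<1$. Put the remaining mass on $x_0$.

The values $y_ir_i$ at $x_i$ and $0$ at $x_0$ define a 1-Lipschitz function. McShane's extension, clipped to $[-1,1]$, extends it to $\mathcal X$, and the resulting label distribution satisfies (2). Lemma 1 gives $\mathcal E_n\ge\|r'\|_3/(256n)$. Take the supremum over packings. ∎

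**Bump functions.** The remaining proofs use a standard construction. Divide $[0,1]^q$ into $N=M^q$ equal cubes $A_i$ with lower corners $z_i$. Put $\psi_i(x)=c_0M^{-\beta}\psi(M(x-z_i))$, where $\psi\ge0$ is a fixed nonzero smooth function with compact support in $(0,1)^q$. For small enough $c_0$, every sum $\sum_ia_i\psi_i$ with $|a_i|\le1$ defines a β-Hölder label distribution. Under the uniform distribution, $\mathbb E\psi_i\asymp N^{-1-1/p}$.

**Proof of Theorem 4.** Raters can be simulated from exact label distributions, so Lemma 1 applies for every $k$.

Let $P$ be uniform, and choose the smallest $M$ with $N\ge91n^{3/2}/\sqrt s$. Group the cubes into $s$ nonempty blocks of at most $2N/s$ cubes each. Since $\lambda_i=2n/N$, each block has

$$\|\lambda\|_3^3\le\frac{16n^3}{sN^2}\le\frac1{512}.$$

For the class of the $2^s$ blockwise constant classifiers with values in $\{j,l\}$, Lemma 1 gives

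$$\mathcal E_n\ge c\,nN^{-1-1/p}\ge c'\sqrt{s/n}\,\big(\sqrt s/n^{3/2}\big)^{1/p}.$$

For $s=1$, the argument needs only two constant classifiers and gives $cn^{-1/2-3/(2p)}$.

For the bound $c/n$, take $M=1$. Put mass $1/(16n)$ at a maximum of the bump and the rest at a corner of the cube. Apply Lemma 1 with $A_1$ equal to the first of these two points.

For finite $k$, take $g\equiv\sigma\theta$, with a uniform sign σ and $\theta=(12kn)^{-1/2}$. The two laws of the $2kn$ labels have KL divergence at most $1/2$. By (9), the excess error is at least $\theta/4$. Combining this with the case $s=1$ completes the proof. ∎

**Proof of Theorem 7.** (a) Let $g(x)=x_1-1/2$, where $x_1$ is the first coordinate. Let $P$ have density $1+\sigma\theta\operatorname{sign}(g)$, with a uniform sign σ and $\theta=(12n)^{-1/2}$. The errors of the two constant classifiers differ by $\theta/4$, and σ determines the better one. The two laws of the data have KL divergence at most $1/2$, so the learner selects the worse classifier with probability at least $1/4$.

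(b) Use the bumps with the smallest $N=M^q\ge32n$. Draw independent uniform signs $\sigma,y_1,\dots,y_N$. Put $g=\sum_ia_i\psi_i$, where $a_i=y_i$ if $y_i=\sigma$ and $a_i=y_i/2$ otherwise.

Since $\mathbb E[a_i\mid\sigma]=\sigma/4$, the better constant classifier has expected error at most $\frac12-\frac18\sum_i\mathbb E\psi_i$. The highest labels, with ties broken in a fixed way, are independent of σ. Hence, on a cube with no training instance, $a_i$ has conditional mean zero given the data. Each cube contains a training instance with probability at most $1/16$. By (9), the excess error is at least $\frac3{32}\sum_i\mathbb E\psi_i\ge cn^{-1/p}$.

(c) With the same $N$, take $g=\sum_iy_i\psi_i$ for independent uniform signs $y_i$. On a cube with no training instance, $y_i$ is independent of the data. By (9), the average excess error over the Bayes classifier is at least $\frac{15}{32}\sum_i\mathbb E\psi_i\ge cn^{-1/p}$. Fix a vector $y$ for which the excess error is at least this average, and let $\mathcal H$ contain its Bayes classifier. ∎

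## E. Proof of Theorem 6

Let $\hat h$ be the classifier of Theorem 3(a). Given $x$, let $x'$ be the nearest training instance and $r=\|x-x'\|_2^\beta$. Put $j=\hat h(x)$, and let $l$ be a highest label of $D_{x'}$.

- If $d_{x'}^l-d_{x'}^j>r$, use the vector $D_{x'}$ and the label $l$. By (2), $d_x^l>d_x^j$, so the error probability does not increase.
- Otherwise, use the label $j$ and the vector $D_{x'}$ with entries $j$ and $l$ exchanged. The exchange moves the vector by at most $2r$ in $L_1$.

In both cases the chosen label is a highest label of the chosen vector. Mix that vector with the point mass on the chosen label, giving the point mass weight $1/n$, and call the result $\hat D_x$. The chosen label is now its unique highest label, which proves the classification bound. Moreover,

$$\|\hat D_x-D_x\|_1\le3\min\{r,1\}+2/n .$$

For $t\le1$, partition $\mathcal X$ into at most $Ct^{-p}$ sets of diameter at most $t$ in the metric $\|x-x'\|_2^\beta$. Since $\mu(1-\mu)^n\le1/n$, we get $\mathbb P(r>t)\le Ct^{-p}/n$. As $p>1$,

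$$\mathbb E\min\{r,1\}\le\int_0^1\min\{1,Ct^{-p}/n\}\,dt\le Cn^{-1/p}.$$

For the lower bound, use the random function from the proof of Theorem 7(c). On a cube with no training instance, the two equally likely label distributions at $x$ are $2\psi_i(x)$ apart in $L_1$. Every learner therefore has average $L_1$ loss at least $\frac{15}{16}\sum_i\mathbb E\psi_i\ge cn^{-1/p}$. ∎
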